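# Output-Sensitive Approximate k-Maximum Inner-Product Search in Fixed Dimension: The Block-CoverTree

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LRUS-CoverTree of Ma, Li and Zhang answers approximate k-Maximum Inner-Product Search queries on $n$ points in linear space and $O\big((\frac{4}{(1-\epsilon)\epsilon})^d+|CloseDesc|\big)$ time. The last term can be as large as $n-1$, and the ratio $\epsilon$ is guaranteed only at rank $k$. We work in the same setting: the dimension $d$ is fixed and the inner-product values of a query are nonnegative. For every constant $\gamma>0$ we give a linear-space index with worst-case query time $O\big(k+\log\frac1{1-\epsilon}\big)$ whenever $n\ge(1-\epsilon)^{-(d-1)/2-\gamma}$. Both $k$ and $\epsilon$ are supplied with the query, and the ratio holds at every rank. This time is optimal for algebraic computation trees. For smaller $n$ the time is $O\big(k+(1-\epsilon)^{-(d-1)/2-\gamma}\big)$. The index is built in expected polynomial time, and in expected linear time if it need only support $1-\epsilon$ above a fixed constant.**

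***Index Terms*—k-Maximum Inner-Product Search, tree index, convex approximation, range reporting.**

## I. Introduction

In k-Maximum Inner-Product Search (k-MIPS), a set $P$ of $n$ points in $\mathbb R^d$ is indexed so that the $k$ points with the largest inner product with a query $q$ can be found quickly. The approximate problem allows a ratio $\epsilon<1$ and assumes $\langle q,p\rangle\ge0$ for all $p\in P$. We call such a query *admissible*. Throughout, $d\ge2$ is fixed, and we write

$$\alpha=1-\epsilon,\qquad \nu=(d-1)/2 .$$

The main theorem of Ma, Li and Zhang [1, Theorem 5] gives linear space and query time $O((4/(\alpha\epsilon))^d+|CloseDesc|)$. Here $|CloseDesc|$ counts the points that their tree keeps in lists instead of nodes. Only the smallest returned value is guaranteed, and a guarantee at every rank is left open in [1].

Computational geometry offers better bounds for $k=1$, where $O(\alpha^{-\nu})$ space supports approximate extent queries in polylogarithmic time [2], [3]. Those structures divide the queries into $O(\alpha^{-\nu})$ cells. For larger $k$, storing a candidate list for each cell multiplies the space by $k$, and the known coresets likewise have size $O(k\alpha^{-\nu})$ [4], [5]. We show that such a product can be replaced by the sum $n+\alpha^{-\nu-\gamma}$, for all $k$ at once, while each reported point still costs constant time.

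Our contributions are as follows. In all of them $\gamma\in(0,1]$ is an arbitrary constant.

1. We introduce the Block-CoverTree. For any $n$ and $\alpha\le1/2$, it yields an index of size $O(n+\alpha^{-\nu-\gamma})$. The index answers admissible queries for any $k$ in $O(k+\log(n/\alpha))$ time, with ratio $1-\alpha$ at every rank (Theorems 2 and 3).

2. Our main result removes $n$ from the query time (Theorem 4). If $n\ge\alpha_0^{-\nu-\gamma}$, then an index of size $O(n)$ answers every admissible query with $\alpha\ge\alpha_0$ in $O(k+\log(1/\alpha))$ time, again at every rank. Its expected construction time is $O(n\log(1/\alpha_0))+\alpha_0^{-O(1)}$.

3. We show that this query time is optimal for algebraic computation trees. We also derive a linear-space bound for every $\epsilon<1$, and an additive guarantee for queries that are not admissible.

Section II discusses earlier work, and Section III collects the tools. Section IV constructs the tree, and Section V gives the search algorithms. Section VI treats optimality and consequences. Section VII concludes.

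## II. Related Works

Tree based methods for k-MIPS include cone trees [7], cover trees [8] and the LRUS-CoverTree [1]. They search by branch and bound and are designed for practical use. The LRUS-CoverTree places long vectors near the root. Our Lemma 3 is an affine-invariant counterpart of that rule.

Exact k-MIPS is closely tied to halfspace range reporting. In three dimensions, linear space and $O(\log n+k)$ time are possible [9]. For $d\ge4$, Matoušek's near-linear-space structure takes about $n^{1-1/\lfloor d/2\rfloor}+k$ time [10].

Kernels of size $O(\alpha^{-\nu})$ preserve the width of a point set in every direction [11]. Agarwal, Har-Peled and Yu [4] extend them to the first $k$ ranks, and Yu, Agarwal and Yang [5] use such coresets for approximate top-$k$ queries. The value of $k$ is fixed in advance, and scanning the coreset takes $O(k\alpha^{-\nu})$ time. Da Fonseca and Mount [6] answer halfspace range-sum queries with absolute error $\alpha$ in constant time. They use $O(\alpha^{-d})$ space, which is linear only for $n=\Omega(\alpha^{-d})$.

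The closest work is that of Arya, da Fonseca and Mount. With $O(\alpha^{-\nu})$ space, they answer approximate membership and ray-shooting queries in $O(\log(1/\alpha))$ time [2], and directional width queries in $O(\log^2(1/\alpha))$ time [3]. These queries concern a single convex body and so correspond to $k=1$. Up to $\gamma$, we retain their exponent for all $k$. To our knowledge, no earlier structure for $d\ge4$ combines $O(n+\alpha^{-\nu-\gamma})$ space with query time $O(k)$ plus a logarithmic term, even with absolute error.

Several ideas below are borrowed. Recursing inside the cells of a convex covering for a constant number of rounds follows [3]. Lemma 5 adapts the iterated reweighting of Chazelle and Welzl [12] and Matoušek [13]. Lemma 4 uses exponentially distributed shifts, as in [14]. Our frames are approximate barycentric spanners [15], and Lemma 8 is a version of the standard grid coreset. Trading the number of query regions against the number of data groups is reminiscent of butterfly algorithms [16].

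## III. Preliminaries

**Notation.** We use the real RAM. Hidden constants may depend on $d$ and $\gamma$, logarithms have base 2, and point sets are multisets.

TABLE I: Symbols

| symbol | meaning |
|---|---|
| $f_i(q,X)$ | the $i$-th largest value of $\langle q,x\rangle$ over $x\in X$ |
| $a_i(q,X)$ | the $i$-th largest value of $\lvert\langle q,x\rangle\rvert$ over $x\in X$ |
| $\mathrm{cnt}(q,X)$ | the number of $x\in X$ with $\langle q,x\rangle>1$ |
| $\mathrm{wid}(q,X)$ | $\max_{x\in X}\langle q,x\rangle-\min_{x\in X}\langle q,x\rangle$ |

For an admissible query, $a_i=f_i$.

**Definition 1** (all-ranks approximate k-MIPS). *Given an admissible $q$, an integer $1\le k\le n$ and $0<\epsilon<1$, return a set $S$ of $k$ points of $P$, in any order, such that $f_i(q,S)\ge\epsilon f_i(q,P)$ for $i=1,\dots,k$.*

This is the stronger requirement posed in [1, Section III].

**Known results.** Call a convex polytope *fat* if it is nested between two origin-centered balls of constant radii.

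**Fact 1** ([3, Lemma 3.1]). *Let $Q$ be a fat polytope with $m$ facets, and let $\delta>0$ be below a suitable constant. Let $Q(\delta)$ be the set of points of $Q$ at distance at least $\delta$ from its boundary. In $(m/\delta)^{O(1)}$ time one can compute $O(\delta^{-\nu})$ ellipsoids that cover the boundary of $Q(\delta)$. Each of them, when dilated by a factor 5 about its center, lies in $Q$.*

The last property holds because each ellipsoid in [3] lies in the $1/5$-scaled Macbeath region of its center.

**Fact 2** ([2, Lemma 2.2 and Section 3.1]). *A fat polytope $Q$ can be preprocessed in polynomial time into a structure of size $O(\delta^{-\nu})$ with the following property. Given a ray from the origin, it returns in $O(\log(1/\delta))$ time a point of the ray that is not interior to $Q$ and is within distance $\delta$ of $Q$.*

Take $\delta$ to be a small constant times $\eta$, and divide the answer by $1+\eta/2$. This gives a point $y$ of the ray with $y\in Q$ and $(1+\eta)y\notin Q$. We apply both facts to lower-dimensional polytopes within their affine hulls, where the bounds only improve. Dimensions 0 and 1 are trivial in our applications.

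**Fact 3** ([17]). *An arrangement of $m$ hyperplanes can be preprocessed in time and space $m^{O(1)}$, with exponent depending only on $d$, so that the face containing a query point is found in $O(\log m)$ time.*

**Fact 4** ([18]). *Given a finite set $R$ and a constant $\tau>0$, one can find in $O(|R|)$ time a subset $S$ of constant size with the following property. For every intersection of at most $2d$ open or closed halfspaces, the fractions of $R$ and of $S$ lying in it differ by at most $\tau$.*

**Simplices and frames.**

**Lemma 1** (Simplex cover). *Let $Z\subset\mathbb R^d$ be finite and $0<\delta\le1$. In time polynomial in $|Z|/\delta$ one can find $o\in\operatorname{conv}Z$ and $O(\delta^{-\nu})$ simplices with vertices in $Z$ such that, for every $z\in\operatorname{conv}Z$, the point $\hat z=(z+\delta o)/(1+\delta)$ lies in one of the simplices. Moreover, for every $q$,*

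$$|\langle q,z-\hat z\rangle|\le\delta\,\mathrm{wid}(q,Z).\tag{1}$$

*Proof.* By John's theorem, an affine map makes $Q=\operatorname{conv}Z$ fat in its affine hull. Let $o$ be the new origin. If $\delta'$ is a small constant times $\delta$, then $Q(\delta')$ contains $Q/(1+\delta)$. Apply Fact 1 with $\delta'$. As $E$ ranges over the ellipsoids, the sets $\operatorname{conv}(E\cup\{o\})$ cover $Q(\delta')$.

Each $E$ lies in a polytope with $O(1)$ vertices that is contained in the 5-dilate of $E$, and hence in $Q$. By Carathéodory's theorem, these vertices and $o$ lie in the convex hull of $O(1)$ points of $Z$. That hull is a union of $O(1)$ simplices with vertices in $Z$. Finally, $z-\hat z=\delta(\hat z-o)$ gives (1). □

**Lemma 2** (Frames and buckets). *Let $X$ be finite, and put $g=d2^d$.*

*(a) In $O(|X|)$ time one can find a basis $F\subseteq X$ of $\operatorname{span}X$, called a frame, in which all points of $X$ have coordinates in $[-2^d,2^d]$. Every point $x$ with such coordinates satisfies $|\langle q,x\rangle|\le g\max_{b\in F}|\langle q,b\rangle|$.*

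*(b) For $0<\delta\le1/2$, in $O(|X|\log(1/\delta))$ time one can split $X$ into $O(\delta^{-d})$ buckets such that, for every $q$, the values of two points in one bucket differ by at most $\delta\,a_1(q,X)$.*

*Proof.* Choose $b_i\in X$ farthest from the span of $b_1,\dots,b_{i-1}$. Every point of $X$ then has coefficients in $[-1,1]$ on the unnormalized Gram–Schmidt vectors of the $b_i$. Back substitution bounds its coefficient on $b_i$ by $2^{d-i}$, which proves (a). For (b), use a grid of side $\delta/d$ in these coordinates. Find the cell of each point by binary search, and group the points by radix sort. □

## IV. The Block-CoverTree

### A. The idea behind the Block-CoverTree

Scale a query so that the wanted points have value above 1. The queries with few such points lie in a convex polytope, which the tree subdivides repeatedly. Suppose that, at some depth, the undecided points of each node have values within $\Delta$ of 1 throughout its region. About $\Delta^{-\nu}$ nodes suffice at that depth.

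To achieve a final error $\eta$, such a node needs only relative precision $\eta/\Delta$. We merge its undecided points into blocks until about $(\Delta/\eta)^\nu$ items remain to be paid for. The product $\Delta^{-\nu}(\Delta/\eta)^\nu=\eta^{-\nu}$ does not depend on the depth or on $k$. The difficulty is to merge without increasing the output of any query by more than a constant factor. Lemma 5 does this.

### B. Ordering, stretching and merging the points

**Lemma 3** (Ordering). *Let $c=g^2$. In $O(n)$ time one can order $P$ as $p_1,\dots,p_n$ so that $|\langle q,p_i\rangle|\le c\,a_k(q,P)$ for all $q\in\mathbb R^d$, all $k$ and all $i>ck$.*

*Proof.* Let $R$ be the set of unplaced points. They will occupy positions $1,\dots,r$, where $r=|R|$. Take $S$ from Fact 4 with $\tau=1/(8d)$, and repeat each of its points $2d$ times. Remove from $S$, one after another, $s=|S|/(2d)$ frames $F_1,\dots,F_s$, each a frame of what remains at that time. Let $F$ be a frame of the rest, and let $\Pi$ be the parallelotope of points with $F$-coordinates in $[-2^d,2^d]$.

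The set $\Pi$ contains at least half of $S$, and hence at least a quarter of $R$. Put $R\cap\Pi$ in the last free positions and repeat with $R\setminus\Pi$. The total time is $O(n)$.

Let $p\in R\cap\Pi$ and $v=|\langle q,p\rangle|>0$. By Lemma 2(a), some point of $F$ has absolute value at least $v/g$. So every $F_j$ has a point of absolute value at least $v/c$. Thus at least a fraction $1/(2d)$ of $S$ lies outside the slab $|\langle q,\cdot\rangle|<v/c$, and so do at least $r/(4d)$ points of $R$. If $p$ receives a position $i>ck$, then $r>ck\ge4dk$. Hence $a_k(q,P)\ge v/c$. □

The $j$-th *segment* of the ordering is $\{p_i:2^j\le i<2^{j+1}\}$. Let $\mathrm{Head}(k)$ be the union of the segments with $2^j\le ck$, and let $\mathrm{Tail}(k)$ be the rest. The head has at least $\min(n,k)$ and fewer than $2ck$ points. For admissible $q$,

$$0\le\langle q,p\rangle\le c\,f_k(q,P)\qquad\text{for all }p\in\mathrm{Tail}(k).\tag{2}$$

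The next lemma prevents a small change of threshold from greatly increasing the number of points above it.

**Lemma 4** (Stretching). *Let $n\ge2$, $L=\lceil\log n\rceil$ and $\beta>1$. In expected $n^{O(1)}$ time one can find integers $0\le e(p)\le L$ such that $\tilde P=\{\beta^{e(p)}p:p\in P\}$ satisfies*

$$\mathrm{cnt}(\beta q,\tilde P)\le8\,\mathrm{cnt}(q,\tilde P)+c_1L\qquad\text{for all }q\in\mathbb R^d,$$

*where $c_1\ge1$ depends only on $d$.*

*Proof.* Choose the $e(p)$ independently with $\Pr[e(p)\ge j]=2^{-j}$ for $0\le j\le L$. Fix $q$. Let $Z$ and $Z'$ be the counts on the left and on the right, with means $\mu$ and $\mu'$.

For a point $p$, let $j\in\{0,\dots,L\}$ be least with $\beta^{j+1}\langle q,p\rangle>1$. If there is no such $j$, then $p$ never contributes to $Z$. Otherwise it contributes with probability $2^{-j}$. If $j<L$, it contributes to $Z'$ with probability at least $2^{-j-1}$. If $j=L$, then $2^{-j}\le1/n$. Hence $\mu\le2\mu'+1$.

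By Chernoff bounds, for any constant $A\ge1$ we have $Z\le2\mu+O(AL)$ and $\mu'\le2Z'+O(AL)$, except with probability $2^{-AL}$. Together these give $Z\le8Z'+O(AL)$.

The random variables $Z,Z'$ depend on $q$ only through its face in the arrangement of the hyperplanes $\beta^j\langle q,p\rangle=1$, where $p\in P$ and $0\le j\le L+1$. There are $2^{O(L)}$ faces. For large $A$, the inequality therefore holds on all faces with probability at least $1/2$. We test every face and repeat on failure. □

**Lemma 5** (Blocks). *Let $|X|\le N$, where $N\ge2$, let $t\ge1$ be an integer, and let $0<\delta\le1$. In $(N/\delta)^{O(1)}$ time one can split $X$ into blocks of exactly $t$ points and a remainder of $O(t\delta^{-\nu}\log N)$ points. Each block is assigned at most $d+1$ points of $X$, called its corners, so that for every $q\in\mathbb R^d$:*

*(a) for each point $x$ of a block, some corner $z$ of that block has $\langle q,z\rangle\ge\langle q,x\rangle-\delta\,\mathrm{wid}(q,X)$;*

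*(b) only $O(\mathrm{cnt}(q,X)/t+\log N)$ blocks have a corner $z$ with $\langle q,z\rangle>1$.*

*Proof.* Let $\mathcal R$ be the family of the $O(N^d)$ distinct sets $\{x\in X:\langle q,x\rangle>1\}$. We form the blocks one at a time. For $R\in\mathcal R$, let $b_R$ be the number of blocks formed so far that have a corner in $R$. Let $r_R$ be the number of points of $R$ already placed in blocks. With $\kappa=1/(8(d+1))$, define

$$u_R=(1+\kappa)^{b_R}\Big(1-\frac1{2t}\Big)^{r_R},\qquad U=\sum_{R}u_R,\qquad u(x)=\sum_{R\ni x}u_R .$$

Divide the unplaced points into $O(\log N)$ classes. The *light* class consists of the points with $u(x)\le U/N$. In each other class, all values $u(x)$ lie in an interval $(w,2w]$.

Suppose that more than $Ct\delta^{-\nu}\log N$ points are unplaced, for a large constant $C$. Apply Lemma 1 to the largest class $Z$. By the pigeonhole principle, one simplex contains $\hat x$ for $t$ points $x\in Z$. These points form the next block $G$, and the vertices of the simplex are its corners. Serving as a corner does not count as being placed. Property (a) follows from (1).

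For $0\le r\le t$ we have $(1-\frac1{2t})^r\le1-\frac r{4t}$. So the new total weight is at most

$$U+\kappa\sum_{z\text{ corner of }G}u(z)-\frac1{4t}\sum_{x\in G}u(x).$$

If $Z$ is not light, this is at most $U+2\kappa(d+1)w-w/4=U$. If $Z$ is light, it is at most $(1+1/N)U$. At most $N$ blocks are formed, so at the end $U\le e|\mathcal R|$. Consequently, for every $R$,

$$(1+\kappa)^{b_R}\le e|\mathcal R|\Big(1-\frac1{2t}\Big)^{-|R|}\le e|\mathcal R|\,e^{|R|/t}.$$

Taking logarithms proves (b). □

### C. The structure of the Block-CoverTree

Let $n\ge2$ and $0<\alpha\le1/2$. Let $J$ be a large integer constant, to be chosen in Theorem 2. Set

$$L=\lceil\log n\rceil,\qquad \eta=\frac{\alpha}{(J+2)L},\qquad \beta=(1+\eta)\big(1+(J+1)\eta\big),$$

$$N=n+\lceil1/\eta\rceil,\qquad t=\lceil N^{1/J}\rceil+2d+2,$$

$$\Delta_0=2c+1,\qquad\lambda=(\eta/\Delta_0)^{1/J},\qquad\Delta_j=\lambda^j\Delta_0 .$$

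Thus $\Delta_J=\eta$. Since $\beta\le e^{\alpha/L}$, we have

$$\beta<2,\qquad \beta^{-L}\ge1-\alpha.\tag{3}$$

The notation $\tilde O$ hides powers of $\log N$.

Stretch $P$ to $\tilde P$ by Lemma 4, and order $\tilde P$ by Lemma 3. The two sets have the same admissible queries. Until the end of Section V-B, heads and tails refer to $\tilde P$.

The index has one tree for each power of two $K\ge c_1L$ such that $X=\mathrm{Tail}(K)$ contains a nonzero point. Fix such a $K$ and define

$$Y_K=\operatorname{conv}\{q\in\operatorname{span}X:\ a_1(q,X)\le2c,\ \ \mathrm{cnt}(q,X)\le9K\}.$$

The set in braces is a compact union of faces of an arrangement of $O(n)$ hyperplanes. So $Y_K$ is a polytope that can be computed in polynomial time. By Carathéodory's theorem,

$$\mathrm{cnt}(q,X)\le9(d+1)K\qquad\text{for all }q\in Y_K.\tag{4}$$

Take a frame $F$ of $X$, and use the coordinates $(\langle q,b\rangle)_{b\in F}$ on $\operatorname{span}X$. In these coordinates $Y_K$ is nested between the origin-centered cubes of half-sides $1/g$ and $2c$. It is therefore fat, and we store the structure of Fact 2 for it with precision $\eta$.

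The tree stores *items*, each with a height and a position.

- An item of height 0 is a point of $X$. Its position is that point.
- An item of height $h+1$ consists of a pointer to a block of $t$ items of height $h$, together with one corner of that block. Its position is that corner.

We write $\langle q,x\rangle$ for the inner product of $q$ with the position of the item $x$. Following pointers *expands* an item of height $h$ into $t^h$ points, possibly with repetitions, in $O(t^h)$ time. We call $t^h$ its *weight*.

Let $H$ be the largest $h\ge1$ with $t^h\log^2N\le K$, or $0$ if there is none. Since $K\le N$, we have $H\le J$. Items of height below $H$ are called *low*.

**Definition 2.** *A Block-CoverTree for $K$ has all its leaves at depth $J$. Each node $v$ has a convex polytope $v.\mathrm{region}$ and two collections of items, $v.\mathrm{items}$ and $v.\mathrm{list}$. The region of the root is $Y_K$. A node $v$ of depth $j$ satisfies the following invariants.*

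1. *(**Covering**) If $j<J$, the regions of its children cover $v.\mathrm{region}$.*
2. *(**Flatness**) $|\langle q,x\rangle-1|\le\Delta_j$ for all $q\in v.\mathrm{region}$ and $x\in v.\mathrm{items}$.*
3. *(**Shallowness**) For each $q\in v.\mathrm{region}$, the items $x\in v.\mathrm{items}$ with $\langle q,x\rangle>1$ have total weight $O(K)$. The total weight of $v.\mathrm{list}$ is also $O(K)$.*
4. *(**Sparsity**) $v.\mathrm{items}$ contains $\tilde O(t(\Delta_j/\eta)^\nu)$ low items.*

The regions and the collections $v.\mathrm{items}$ are needed only during construction. The finished tree keeps the lists, the blocks and a point-location structure at each internal node.

### D. The construction of the Block-CoverTree

**Algorithm 1: Construction for one value of $K$**

Give the root the region $Y_K$, an empty list and the items $\mathit{Merge}(X,\Delta_0)$. Then call $\mathit{Split}$ on every node of depth less than $J$, from the top down.

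**Procedure** $\mathit{Merge}(A,\Delta)$. For $h=0,\dots,H-1$:

1. Apply Lemma 5 to the positions of the current items of height $h$, with block size $t$ and precision $\eta/(2\Delta)$.
2. Replace the items of each block by one item of height $h+1$ for each of its corners.

In the call at the root, the round $h=0$ is applied to each segment separately. The resulting blocks do not depend on $K$. They are stored once and shared by all trees.

**Procedure** $\mathit{Split}(v)$, for $v$ of depth $j$:

1. Apply Lemma 1 to the vertices of $v.\mathrm{region}$, with $\delta=\lambda/(d+7)$.
2. Cover $[0,1]$ by the $O(\log N)$ intervals $[0,\delta],[\delta,2\delta],[2\delta,4\delta],\dots$
3. For each simplex, with vertices $z_0,\dots,z_m$, and each choice of intervals $I_0,\dots,I_m$, form the set of $q\in v.\mathrm{region}$ such that $\hat q=\sum_i\theta_iz_i$ with $\sum_i\theta_i=1$ and $\theta_i\in I_i$. If this set is nonempty, make it the region of a new child $w$.
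4. Let $w.\mathrm{list}$ consist of the $x\in v.\mathrm{items}$ with $\langle z_i,x\rangle>1$ for some $i$.
5. Let $A_w$ consist of the other $x\in v.\mathrm{items}$ that satisfy $\langle q,x\rangle>1$ for some $q\in w.\mathrm{region}$. Set $w.\mathrm{items}=\mathit{Merge}(A_w,\Delta_{j+1})$.
6. Each child is cut out of $v.\mathrm{region}$ by $O(1)$ linear constraints. Store the structure of Fact 3 for the hyperplanes of all these constraints. Label each face with a child whose constraints hold on it, if there is one.

**Theorem 1.** *Algorithm 1 produces a tree satisfying Definition 2. Flatness also holds for the items present at any stage of the call to $\mathit{Merge}$ at a node.*

*Proof.* (1) *Covering* follows from Lemma 1.

(2) *Flatness.* The procedure $\mathit{Merge}$ creates no new positions, so it suffices to check its input. At the root the claim follows from the definition of $Y_K$.

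Let $w$ be a child of a node $v$ of depth $j$, let $x\in A_w$, and put $\ell(q)=1-\langle q,x\rangle$. Since $x\notin w.\mathrm{list}$, Flatness at $v$ gives $0\le\ell(z_i)\le\Delta_j$ for all $i$. By (1) and Flatness at $v$, we have $|\ell(q)-\ell(\hat q)|\le2\delta\Delta_j$ on $v.\mathrm{region}$.

Some $q'\in w.\mathrm{region}$ has $\ell(q')<0$, and hence $\ell(\hat q')\le2\delta\Delta_j$. Now take any $q\in w.\mathrm{region}$. The barycentric coordinates $\theta_i$ of $\hat q$ and $\theta_i'$ of $\hat q'$ lie in the same intervals, so $\theta_i\le2\theta_i'+\delta$. Therefore

$$0\le\ell(\hat q)=\sum_i\theta_i\ell(z_i)\le2\ell(\hat q')+(d+1)\delta\Delta_j\le(d+5)\delta\Delta_j .$$

It follows that $|\ell(q)|\le(d+7)\delta\Delta_j=\Delta_{j+1}$.

(3) *Shallowness.* Fix $q\in v.\mathrm{region}$, and follow the construction from the root to $v$. Let $W$ be the total weight of the current items with value above 1. Initially $W=O(K)$ by (4), and passing to a subset cannot increase $W$.

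By Lemma 5(b), round $h$ of a merge creates items with value above 1 of total weight at most

$$(d+1)\,t^{h+1}\cdot O\big(W/t^{h+1}+\log^2N\big)=O(W+K),$$

because $h+1\le H$. The term $\log^2N$ allows for the $O(\log N)$ separate segments at the root. There are at most $J(J+1)=O(1)$ rounds along the path, so $W$ remains $O(K)$.

For the list of a child of $v$, apply this bound to the at most $d+1$ points $z_i\in v.\mathrm{region}$.

(4) *Sparsity.* After a merge, the items of height $h<H$ are exactly the remainder of round $h$. Lemma 5 bounds their number. The segments at the root cost one more logarithmic factor. □

**Lemma 6** (Tree size bound). *Apart from the shared blocks, one tree occupies $O(n/t)+\tilde O(N^{c_2/J}\eta^{-\nu})$ space, where $c_2$ depends only on $d$.*

*Proof.* A block replaces $t\ge2(d+1)$ items by at most $d+1$. Hence no collection of items ever exceeds $n$ in size. For the same reason, the blocks created by a merge take space linear in the number of low items in its input. At the root, the shared round creates $O(n/t)$ items of height 1, so the later rounds take $O(n/t)$ space.

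Every node has $\tilde O(\lambda^{-\nu})$ children. The number of nodes of depth $j$ is therefore $\tilde O(\lambda^{-j\nu})=\tilde O(\Delta_j^{-\nu})$.

Let $w$ be a child of such a node. By Sparsity at the parent, the low items in $w.\mathrm{list}$ and the blocks created at $w$ take $\tilde O(t(\Delta_j/\eta)^\nu)$ space. By Shallowness, $w.\mathrm{list}$ has $O(K/t^H)=O(t\log^2N)$ items of height $H$. So the lists and blocks of depth $j+1$ take

$$\tilde O\big(\Delta_j^{-\nu}\cdot\lambda^{-\nu}\cdot t(\Delta_j/\eta)^\nu\big)=\tilde O\big(t\lambda^{-\nu}\eta^{-\nu}\big)$$

space in total.

There are $\tilde O(\eta^{-\nu})$ nodes. Each has a point-location structure of size polynomial in $\lambda^{-1}\log N$, with exponent depending only on $d$. Since $t$ and $\lambda^{-1}$ are both $O(N^{1/J})$, the lemma follows. □

**Theorem 2.** *Fix $d\ge2$ and $\gamma\in(0,1]$. For a suitable constant $J$, the whole index occupies $O(n+\alpha^{-\nu-\gamma})$ space and is built in expected time $(n/\alpha)^{O(1)}$.*

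*Proof.* The ordering and the shared blocks take $O(n)$ space. There are $O(\log n)$ trees and ray-shooting structures, and $\log n=O(t)$. By Lemma 6 and Fact 2, the total space is $O(n)+\tilde O(N^{c_2/J}\eta^{-\nu})$.

We have $1/\eta=O(\alpha^{-1}\log n)$ and $N=O((n+1/\alpha)^2)$. Put $\xi=(2c_2+1)/J$. The second term is then $O((n^\xi+\alpha^{-\xi})\alpha^{-\nu})$. For $\xi<1$, Young's inequality gives

$$n^\xi\alpha^{-\nu}\le n+\alpha^{-\nu/(1-\xi)}.$$

Choose $J$ so that $\xi<\gamma$ and $\nu/(1-\xi)\le\nu+\gamma$. This proves the space bound.

Every region is the intersection of some $Y_K$ with $O(J)$ halfspaces, so its vertices can be listed in polynomial time. Every other step is polynomial by Lemmas 1–5 and Facts 2 and 3, and there are polynomially many nodes. □

## V. k-MIPS Algorithms Based on the Block-CoverTree

### A. Reporting the points above a threshold

Given $y\in Y_K$, use the point-location structures to follow a root-to-leaf path whose regions contain $y$. Expand the lists on this path. We call this operation $\mathit{Report}(K,y)$.

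**Lemma 7.** *$\mathit{Report}(K,y)$ takes $O(K+\log N)$ time. It outputs $O(K)$ points, including every $p\in\mathrm{Tail}(K)$ with $\langle y,p\rangle>1+(J+1)\eta$.*

*Proof.* The path has constant length. The bounds on time and output size follow from Fact 3 and Shallowness.

Fix such a point $p$. Call an item $x$ of height $h$ a *witness* if its expansion contains $p$ and

$$\langle y,x\rangle>1+(J+1-h)\eta .$$

The point $p$ is itself a witness. Since $h\le J$, every witness has value above $1+\eta$.

Suppose that a witness is placed in a block at a node of depth $j$ on the path. By Flatness, the positions being merged have width at most $2\Delta_j$ in direction $y$. By Lemma 5(a), some corner of the block has value at most $\eta$ below that of the witness. The corresponding new item is again a witness.

When the path moves to a child $w$, a witness enters either $w.\mathrm{list}$ or $A_w$, because $y\in w.\mathrm{region}$ and the witness has value above 1. At the leaf, Flatness bounds the value of every remaining item by $1+\Delta_J=1+\eta$, so no witness remains. Hence some list on the path contains a witness. □

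### B. Approximate k-MIPS

**Algorithm 2: Search with an admissible query $q$ and an integer $k$**

1. Let $K$ be the least power of two with $K\ge\max(k,c_1L)$. Take $\mathrm{Head}(K)$ as the initial candidates.
2. Let $\bar q$ be the orthogonal projection of $q$ onto $\operatorname{span}\mathrm{Tail}(K)$. If $\bar q=0$, go to step 5.
3. By Fact 2, find $s>0$ such that $y=s\bar q$ lies in $Y_K$ and $(1+\eta)y$ does not.
4. Add the output of $\mathit{Report}(K,y)$ to the candidates.
5. Remove repeated occurrences of the same point by marking. Select the $k$ candidates of largest value, and return the corresponding points of $P$.

**Theorem 3.** *For every admissible $q$ and every $1\le k\le n$, Algorithm 2 solves all-ranks approximate k-MIPS with ratio $1-\alpha$ in worst-case time $O(k+\log(n/\alpha))$.*

*Proof.* There are $O(K)$ candidates, and selection takes linear time. The total time is $O(K+\log N)=O(k+\log(n/\alpha))$.

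We claim that the selected points are an exact top-$k$ set of $\tilde P$. If $\bar q=0$, all tail points have value 0, while the head has at least $k$ points, all of nonnegative value. The claim follows in this case.

Otherwise put $u=(1+\eta)sq$ and $X=\mathrm{Tail}(K)$. The vector $u$ has the same inner products with $X$ as $(1+\eta)y$, which lies outside $Y_K$. So one of two cases occurs.

*Case 1: $a_1(u,X)>2c$.* Then (2) and (3) give $f_K(u,\tilde P)>2>\beta$.

*Case 2: $\mathrm{cnt}(u,X)>9K$.* Lemma 4 and $K\ge c_1L$ give $9K<8\,\mathrm{cnt}(u/\beta,\tilde P)+K$. Hence again $f_K(u,\tilde P)>\beta$.

In both cases,

$$f_k(sq,\tilde P)\ge f_K(sq,\tilde P)>\frac{\beta}{1+\eta}=1+(J+1)\eta .$$

By Lemma 7, every tail point of value at least $f_k(q,\tilde P)$ is a candidate. All head points are candidates, so the claim holds.

Stretching multiplies each value, which is nonnegative, by a factor in $[1,\beta^L]$. By (3), the returned set $S$ satisfies

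$$f_i(q,S)\ge\beta^{-L}f_i(q,\tilde P)\ge(1-\alpha)f_i(q,P)\qquad(1\le i\le k).\qquad\square$$

### C. Removing the dependence on $n$

We now remove $\log n$ from the query time, let the query choose $\epsilon$, and reduce the construction time.

**Lemma 8** (Coreset). *For an integer $K\ge1$ and $0<\delta\le1/2$, one can find in $O(n\log(1/\delta))$ time a subset $C=C(P,K,\delta)$ with $\min(n,K)\le|C|=O(K\delta^{-d})$. It satisfies $f_i(q,C)\ge(1-\delta)f_i(q,P)$ for every admissible $q$ and every $i\le\min(n,K)$.*

*Proof.* Order $P$ by Lemma 3, and bucket $\mathrm{Tail}(K)$ by Lemma 2(b) with precision $\delta/c$. Keep the head and $K$ points from each bucket, or the whole bucket if it is smaller. By (2), values within a bucket differ by at most $\delta f_K(q,P)\le\delta f_i(q,P)$. The top $i$ points of $P$ can thus be matched to distinct kept points, each losing at most this amount. □

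**Theorem 4** (Main theorem). *Fix $d\ge2$ and $\gamma\in(0,1]$. Let $P\subset\mathbb R^d$ have $n$ points, and let $0<\alpha_0\le1/2$ satisfy $n\ge\alpha_0^{-(d-1)/2-\gamma}$. In expected time $O(n\log(1/\alpha_0))+\alpha_0^{-O(1)}$ one can build an index of size $O(n)$ with the following property. Given any admissible $q$, any $1\le k\le n$ and any $0<\epsilon\le1-\alpha_0$, it solves all-ranks approximate k-MIPS in worst-case time*

$$O\Big(k+\log\frac1{1-\epsilon}\Big).$$

*Randomness affects only the construction; every answer is correct.*

*Proof.* Put $\alpha=1-\epsilon\ge\alpha_0$ and $K^*=\lceil\alpha_0^{-d}\log n\rceil$. The index has two parts.

*Queries with $k>K^*$.* Order $P$ by Lemma 3, and bucket each segment with precision $\alpha_0/(2c)$. This takes $O(n)$ space and creates $O(K^*)$ buckets.

Given a query, assign each point a proxy value. A point of $\mathrm{Head}(k)$ gets its true value. A point of $\mathrm{Tail}(k)$ gets the value of the first point in its bucket. By (2), every proxy is within $\alpha_0f_k(q,P)/2$ of the true value.

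Weighted selection over the $O(k)$ head points and buckets finds a set $S$ of $k$ points with the largest proxies, in $O(k)$ time. For $i\le k$,

$$f_i(q,S)\ge f_i(q,P)-\alpha_0f_k(q,P)\ge\epsilon f_i(q,P).$$

*Queries with $k\le K^*$.* Let $P^*=C(P,K^*,\alpha_0/3)$, which has $O((K^*)^2)$ points. Let $M=\min(K^*,n^{1/(d+1)})$. Using Theorem 2, build

- an index $I^*$ on $P^*$ with error $\alpha_0/3$;
- for each power of two $m$ with $2\le m\le M$, an index $I_m$ on $C(P^*,m,1/(3m))$ with error $1/(3m)$.

The index $I^*$ has size $O(n+\alpha_0^{-\nu-\gamma})=O(n)$. The index $I_m$ has size $O(m^{d+1})$, and these sizes sum to $O(n)$.

Given a query, let $m$ be the least power of two with $m\ge\max(2,k,1/\alpha)$. A query that is admissible for $P$ is admissible for all its subsets, so Theorem 3 applies to each of these indexes.

If $m\le M$, use $I_m$. The ratio at every rank is at least $(1-\alpha/3)^3\ge\epsilon$, and the time is $O(k+\log m)$.

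If $m>M$, use $I^*$. The ratio is at least $(1-\alpha/3)^2\ge\epsilon$, and the time is $O(k+\log(|P^*|/\alpha_0))$. This logarithm is $O(\log K^*)$. It is also $O(\log n)$, because $1/\alpha_0\le n^2$. Since $m>M$, it is therefore $O(\log m)$.

In both cases the time is $O(k+\log m)=O(k+\log(1/\alpha))$.

*Construction time.* The ordering, the buckets and $P^*$ take $O(n\log(1/\alpha_0))$ time. Everything else takes expected time

$$(K^*)^{O(1)}\le\alpha_0^{-O(1)}+O(\log^{O(1)}n)=\alpha_0^{-O(1)}+O(n).\qquad\square$$

## VI. Optimality and Consequences

### A. A matching lower bound

**Theorem 5.** *Let $d\ge2$, $0<\alpha\le1/2$ and $n\ge\alpha^{-1/2}$. There is a set of $n$ points on which every algebraic computation tree that answers admissible queries with $k=1$ and ratio $1-\alpha$ has depth $\Omega(\log(1/\alpha))-O(1)$.*

*Proof.* Place $\lceil\alpha^{-1/2}/2\rceil$ unit vectors on a quarter circle, with angular spacing $2\sqrt\alpha$. Let the other points be zero. Each of the unit vectors is an admissible query. Since $\cos(2\sqrt\alpha)<1-\alpha$, its only valid answer is itself. A tree of bounded degree whose leaves name the answers therefore needs at least $\alpha^{-1/2}/2$ leaves. □

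Writing the output takes $\Omega(k)$ time. Hence neither term in the query time of Theorem 4 can be improved in this model, however much space is allowed.

### B. Arbitrary accuracy and arbitrary queries

The first corollary has the same interface as [1, Theorem 5], with one linear-space index serving every $k$ and $\epsilon$. It lowers the exponent from $d$ to $(d-1)/2+\gamma$ and removes the term $|CloseDesc|$.

**Corollary 1.** *Fix $d\ge2$ and $\gamma\in(0,1]$. Every set of $n$ points has an index of size $O(n)$, built in expected polynomial time, that solves all-ranks approximate k-MIPS for every admissible $q$, every $k$ and every $0<\epsilon<1$. The query time is $O(k+\log\frac1{1-\epsilon})$ if $n\ge(1-\epsilon)^{-\nu-\gamma}$, and it is always $O(k+(1-\epsilon)^{-\nu-\gamma})$.*

*Proof.* We may assume that $n$ exceeds a constant. Apply Theorem 4 with $\alpha_0=n^{-1/(\nu+\gamma)}$. If $1-\epsilon<\alpha_0$, then $n<(1-\epsilon)^{-\nu-\gamma}$, and a scan answers the query exactly within the stated time. □

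**Corollary 2.** *Under the hypotheses of Theorem 4, suppose that $P$ lies in the unit ball. There is an index of size $O(n)$ with the following property. For every unit vector $q$, admissible or not, every $k$ and every $\alpha\in[\alpha_0,1)$, it returns in $O(k+\log(1/\alpha))$ time a set $S$ of $k$ points with $f_i(q,S)\ge f_i(q,P)-(1+\sqrt d)\alpha$ for all $i\le k$.*

*Proof.* Index the $2d$ translates $P\pm\sqrt d\,e_j$, where the $e_j$ are the coordinate vectors. Given $q$, use the translate determined by its coordinate of largest magnitude and the sign of that coordinate. All values shift by the same number in $[1,\sqrt d]$, so they lie in $[0,1+\sqrt d]$. Now apply Theorem 4. □

## VII. Conclusion

In fixed dimension and for admissible queries, the Block-CoverTree gives linear space, optimal query time and a guarantee at every rank once $n\ge(1-\epsilon)^{-(d-1)/2-\gamma}$. This improves the query bound of [1] and provides the stronger approximation left open there.

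The result is theoretical. Its constants grow rapidly with $d$ and $1/\gamma$, and its construction has an additive cost $\alpha_0^{-O(1)}$ that the LRUS-CoverTree does not have. We do not know whether $\gamma$ can be removed, and we have not shown that the threshold on $n$ is necessary.
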